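# The Price of Long Trips in Human-in-the-loop Learning for Dynamic Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Navigation platforms learn road conditions from their users, but a user who meets a hazard also learns that the platform may be experimenting on him. Li and Duan state that an informational mechanism keeps the price of anarchy (PoA) below 5/4 on linear path graphs of any length. We show that this is impossible for Bayesian users who remember their delays during the trip, even if they have only a geometric prior on their arrival time. With $K$ subnetworks in series and $N$ users per slot, there are instances on which every incentive-compatible mechanism loses a factor $e-O((N/K)^{1/8})$. If each recommendation must be optimal within its own subnetwork, the loss is at least $\ln K-O(\ln\ln K)$ for fixed $N$. Both bounds are tight in light traffic, meaning one user per slot, one stochastic path per subnetwork, and independent, constant, exactly reported latencies. There the best PoA is 1 for a single subnetwork, tends to exactly $e$ as $K$ grows, and is $(1+o(1))\ln K$ under subnetwork-by-subnetwork incentives. The mechanism attaining $e$ pays for exploration with information about the rest of the trip.

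## I. Introduction

A driver who follows a navigation app makes a decision at every junction. The app needs some drivers to try roads that nobody has reported on, and it can induce them to do so by concealing which recommendations are experiments. Yet a driver who has just been sent into a jam has evidence about what the app knows, and he can act on it at the next junction.

Li and Duan [1] model such platforms as dynamic congestion games with human-in-the-loop learning. For a parallel network, they propose a mechanism called CHAR and state that its price of anarchy (PoA) is below 5/4. Their Theorem 3 carries this bound to linear path graphs, which are chains of parallel subnetworks, by checking incentives in each subnetwork separately. Their later work [2] states a length-independent bound of 2 in a related model.

The literature on incentivized exploration hides experiments among well-informed recommendations [3]–[5]. Uncertainty about one's arrival time is known to make this much easier [3], [6]. In these works each user acts once. Closest to our setting, Simchowitz and Slivkins [7] let a user take several actions, but he commits to a policy at the start and does not revise it mid-episode. Episodes without a platform are studied in [8]. Future information serves as a reward in [9], [10], and [11] studies dynamic information provision to long-lived drivers. To our knowledge, no earlier work determines how the best achievable PoA depends on the length of a trip.

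Two technical issues arise. The first is *how to bound every mechanism at once*. A platform can send late users into known hazards to disguise early experiments, and it can stop advising anyone who deviates. The second is *how to keep a user obedient after a hazard*, without losing more than the lower bound requires.

Our contributions are the following. They concern Bayesian users who recall their own trip, persistent hazards, and exact reports.

- *A lower bound for all mechanisms.* For any fixed numbers of users per slot and of stochastic paths per subnetwork, the PoA on $K$ subnetworks is at least $e-o(1)$ (Theorem 1). So the guarantee of 5/4 on linear path graphs cannot hold for such users.
- *A matching mechanism in light traffic.* Our sweep-and-release mechanism loses at most a factor $e$, for every length, discount factor and collection of independent finite priors (Theorem 2). A single light-traffic subnetwork has PoA 1, so the whole loss comes from placing subnetworks in series.
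- *The price of treating subnetworks separately.* If incentives must hold within each subnetwork, the PoA is at least $\ln K-O(\ln\ln K)$ (Theorem 3). This is tight in light traffic (Theorem 4).

Sections II and III set up the problem. Section IV gives the general lower bound, and Section V the matching mechanism. Section VI treats incentives within subnetworks, and Section VII concludes. All proofs are in the appendices.

## II. System Model

### A. Dynamic Congestion Model

The origin and destination are joined by subnetworks $j=1,\dots,K$ in series. Each has one safe path and $M\ge1$ stochastic paths. In each slot $t=0,1,\dots$, a new group of $N\ge1$ users makes the whole trip.

As in [1], a user's cost on a path is its latency plus the number $n(t)$ of users on it. A stochastic path also carries a variance cost $V(n(t-1))$, where $V$ is finite, nonnegative and nonincreasing. Safe paths have fixed latencies. The latency of a stochastic path follows
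$$\ell(t+1)=\alpha\,\big(\ell(t)+\beta n(t)\big),\qquad \beta\ge0 .$$
Hazards are persistent. The nonnegative pair $(\ell(0),\alpha)$ is drawn once for each path, independently, from a commonly known finite prior. Initially nobody knows the draws.

An instance has **light traffic** if $N=M=1$, $V\equiv0$, and latencies are constant over time.

### B. Human-in-the-loop Learning Model

A user observes his cost on each path that he takes and reports the path's state exactly. He remembers these costs and his recommendations until the trip ends.

Let $\rho\in(0,1)$ be the discount factor and put $\varepsilon=1-\rho$. A user does not observe his slot. He assigns probability $\varepsilon\rho^t$ to slot $t$ and regards himself as a uniformly random member of his group. This is the correct belief if the service ends after each slot with probability $\varepsilon$. Expectations refer to this random user, whose cost in subnetwork $j$ is $c_j$.

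This explicit prior replaces the steady-state estimate used by uninformed users in [1]. Users who know their slot impose stronger constraints, so our lower bounds also hold for them. We do not adopt the informal restriction of [1] to priors that are not extreme. In our hard instances an uninformed user strictly prefers the safe paths.

## III. Problem Formulations for Mechanisms and the Socially Optimal Policy

### A. Problem Formulation for Informational Mechanisms

A mechanism is a publicly announced randomized rule. At each node it privately recommends a path to each user, using the slot number and all earlier choices and reports. It may stop advising a user who deviates.

**Definition 1 (Incentive compatibility).** Assume that all other users obey.

- A mechanism is *incentive compatible* (IC) if no strategy based on a user's observations lowers his expected trip cost below that of obeying.
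- It is *segment-wise IC* if every recommendation to an obedient user minimizes his expected cost in the current subnetwork, given his observations so far.

The first notion is the usual one for multistage games [12]. The second is the Bayesian form of the subnetwork-by-subnetwork check in [1]. For $N=1$, every IC mechanism whose advice ignores the current user's earlier choices and reports is segment-wise IC, because a single deviation then has no later effect on him.

The social cost is $C=\mathbb E\sum_jc_j$, which is $\varepsilon/N$ times the discounted total cost. Let $C^*$ be its infimum over all policies without incentive constraints. Let $\mathrm{PoA}_K$ be the supremum, over light-traffic instances with $K$ subnetworks, of the infimum of $C/C^*$ over IC mechanisms. Define $\mathrm{PoA}^{\rm seg}_K$ likewise for segment-wise IC mechanisms.

### B. The Socially Optimal Policy in Light Traffic

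Table I lists our notation for light traffic.

**Table I. Notation for subnetwork $j$**

| Notation | Meaning |
|---|---|
| $s_j,\ \theta_j$ | Costs of the safe and stochastic paths |
| $b_j=\min\{s_j,\mathbb E\theta_j\}$ | Best expected cost without information |
| $u_j=\mathbb E\min\{s_j,\theta_j\}$ | Best expected cost with information |
| $v_j=b_j-u_j$ | Value of the information |
| $X_j=\mathbb E\theta_j-b_j$ | Extra cost of exploring |
| $p_j=\Pr(\theta_j<s_j)$ | Probability that the stochastic path is better |

We use three kinds of recommendation:

- A *default* recommendation names a fixed path attaining $b_j$.
- A *blind* recommendation names the stochastic path regardless of $\theta_j$.
- An *informed* recommendation names the stochastic path exactly when $\theta_j<s_j$.

Call $b_j-c_j$ the user's *saving*. The three kinds give expected savings $0$, $-X_j$ and $v_j$, respectively.

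**Proposition 1.** *In light traffic, $C^*=\sum_jC_j^*$, where*
$$C_j^*=\min\{b_j,\ u_j+\varepsilon(v_j+X_j)\}.$$
*Moreover, $\mathrm{PoA}_1=\mathrm{PoA}_1^{\rm seg}=1$.*

See Appendix A. The last statement is a version of an observation in [3], and serves as our baseline.

## IV. Limits of All Mechanisms via PoA Analysis

We first describe the hard instances and a statistic that users can compute during a trip. We then show that incentives keep this statistic small, while fast exploration makes it large.

### A. Hard Instances and Users' Evidence

Fix $K,N,M,\beta,V$ and a real number $r\ge2$. The instance $\mathcal I(r)$ has identical subnetworks, with
$$\varepsilon=r^{-3},\qquad H=(1+1/r)(Nr+1)r^3\le3Nr^4 .$$
Choose the safe latency $\ell_0$ so large that
$$\eta:=\frac{N+V(0)}{\ell_0+N}\le\frac{\varepsilon}{K}.$$
With probability $\varepsilon$, a stochastic path is hazardous, with $\ell(0)=H(\ell_0+N)$ and $\alpha=1$. Otherwise it is clear, with $\ell(0)=\alpha=0$. For $N=M=1$, $\beta=0$ and $V\equiv0$, this is a light-traffic instance.

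On $\mathcal I(r)$ we measure costs in units of $\ell_0+N$, so a safe path costs between $1-\eta$ and $1$. For positive numbers $a_1,\dots,a_K$, define
$$Y=\prod_{j=1}^K\frac{1+a_jc_j}{1+a_j}.$$
This is the wealth of a user who repeatedly bets that the recommended path will be slower than the safe one. Testing by betting is a standard idea [13]. The next lemma chooses the stakes so that the test survives any rewards offered later in the trip.

**Lemma 1.** *Consider a mechanism on $\mathcal I(r)$.*

*(a) If it is IC, $d>0$ and $a_j=1/(K-j+d)$, then $(K+d)\,\mathbb EY\le C+d$.*

*(b) If it is segment-wise IC, then $\mathbb EY\le1$ for all positive $a_1,\dots,a_K$.*

Appendix B proves this using only the user's option to finish his trip on safe paths.

Call a subnetwork *probed* once one of its stochastic paths has been used. Let $f_j(t)$ be the probability that subnetwork $j$ is probed before slot $t$, and put $\sigma_t=\sum_ja_jf_j(t)$.

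**Lemma 2.** *On $\mathcal I(r)$ we have $C^*\le K\varepsilon(r+6)$. If $a_j\le1/(rH)$ for all $j$, then every policy satisfies*
$$\mathbb E[Y\mid t]\ \ge\ \exp\big(r(\sigma_{t+1}-\sigma_t)-\sigma_t-\varepsilon\big). \tag{1}$$

The proof is in Appendix C. Past exploration can lower the bettor's wealth, and current exploration raises it exponentially.

### B. PoA Analysis

**Theorem 1.** *Let $K\ge256N$ and $r=(K/N)^{1/8}$. For any $M$, $\beta$ and $V$, every IC mechanism on $\mathcal I(r)$ satisfies*
$$\frac{C}{C^*}\ \ge\ e-23\,(N/K)^{1/8}.$$

The proof is in Appendix D. To see where $e$ comes from, consider a slot that advances $\sigma_t$ by $\Delta$. The two lemmas charge it in proportion to $e^{r\Delta}$, so the charge per unit of progress is at least $\min_{\Delta>0} e^{r\Delta}/\Delta=er$. The unconstrained planner pays about $r$.

## V. Sweep-and-Release Mechanism with Optimal PoA

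This section assumes light traffic. The platform explores from the origin toward the destination, one block of subnetworks per slot. Some later users receive the same blind recommendations as a block's explorer, and are *released* to informed advice at a random point. A user who meets a hazard continues because he may be one of them.

### A. Mechanism Design

Put $g_j=b_j-eC_j^*$, and call subnetwork $j$ *active* if $g_j>0$. Inactive subnetworks always get default recommendations. In this section we number only the active subnetworks, in travel order. They have $p_j>0$ (Appendix E). Define
$$G_j=\sum_{l\ge j}g_l,\qquad x_j=\frac{X_j}{p_jG_j},\qquad z_j=\min\{1,\ln(1+x_j)\}.$$

Partition the active subnetworks into consecutive blocks $B_0,B_1,\dots$ as follows. Start a block with the first unassigned subnetwork. Keep appending the next one as long as the block's sum of $z_j$ remains strictly below 1. For $j\in B_m$, let
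$$A_j=\sum_{l\in B_m,\ l>j}z_l,\qquad w_j=\varepsilon e^{A_j}.$$

**Definition 2 (Sweep-and-release mechanism).** For the user in slot $t$, the platform treats block $B_m$ as follows.

- If $m>t$, it gives default recommendations.
- If $m=t$, it sets $U_m=0$. If $m<t$, it privately draws a fresh $U_m$, uniform on $(\varepsilon,1]$. In both cases the recommendation at $j\in B_m$ is blind if $U_m\le w_j$, and informed otherwise.

A user who deviates receives no further advice.

The user in slot $m$ probes all of $B_m$, so informed recommendations are available whenever they are needed.

### B. Mechanism Analysis

Let $S_m$ be an obedient user's expected saving over blocks $B_m,B_{m+1},\dots$, conditional on $t\ge m$.

**Lemma 3.** *If $i$ is the first subnetwork of $B_m$, then $S_m\ge G_i$.*

The proof is in Appendix E. For $m=0$ the lemma bounds the social cost. For $m>0$ it guarantees the reward that keeps users obedient in the preceding block.

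**Theorem 2.** *On every light-traffic instance, sweep-and-release is IC and satisfies $C\le eC^*$. Consequently, for $K\ge256$,*
$$e-23K^{-1/8}\le\mathrm{PoA}_K\le e,$$
*and $\sup_K\mathrm{PoA}_K=\lim_{K\to\infty}\mathrm{PoA}_K=e$.*

The proof is in Appendix F.

## VI. Extensions to Segment-wise Incentives

Sweep-and-release may ask a user to accept an expected loss now in return for advice later. If such exchanges are ruled out, no constant bound remains.

**Theorem 3.** *Fix $N$ and let $K\to\infty$. For any $M$, $\beta$ and $V$, every segment-wise IC mechanism on $\mathcal I(\ln K)$ satisfies*
$$C/C^*\ge\ln K-O(\ln\ln K).$$

The proof is in Appendix G. With $r=\ln K$, the first users can probe only polylogarithmically many subnetworks in expectation. After that, the number can grow only by a factor of about $1+1/r$ per slot.

To match this in light traffic, we let exploration probabilities grow geometrically, as in [3], [5]. The difficulty is to start this growth when the first user's history can reveal that he is first. We do so by replaying early histories to a few later users.

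For $K\ge8$, put
$$\delta=\frac1{\ln K},\qquad\kappa=\frac{\delta^2}{K},\qquad\gamma=\frac{\rho(1-\delta)}{1-\rho\delta}.$$
If $v_j>0$ and $X_j>0$, define for integers $\nu\ge0$
$$F_j(\nu)=\min\big\{1,\ \kappa\big((1+v_j/X_j)^\nu-1\big)\big\}.$$
If $v_j>0$ and $X_j=0$, let $F_j(\nu)=\min\{1,\nu\}$. In both cases let $\Delta_j$ be the least $\nu$ with $F_j(\nu)=1$. Call $j$ *scheduled* if $v_j>0$ and $\gamma^{\Delta_j}\ge\delta$. All other subnetworks always get default recommendations.

**Definition 3 (Replay mechanism).** For each scheduled $j$, the platform independently draws $\tau_j$ with $\Pr(\tau_j<\nu)=F_j(\nu)$. At $j$, *script $\nu$* is informed if $\tau_j<\nu$, blind if $\tau_j=\nu$, and default otherwise.

Each user is secretly and independently made a *decoy* with probability $\delta$, and is *regular* otherwise. His *clock* $\nu$ is the number of earlier regular users.

- A regular user receives script $\nu$.
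- For a decoy, the platform draws $J$ uniformly from $\{1,\dots,K\}$. If $J$ is scheduled and $\nu\ge\Delta_J$, he receives script $\nu-\Delta_J$ in all subnetworks before $J$. In every remaining case, his recommendation at a scheduled $j$ is informed if $\tau_j<\nu$, and default otherwise.

A user who deviates receives no further advice.

**Theorem 4.** *On every light-traffic instance with $K\ge8$, the replay mechanism is both segment-wise IC and IC, and*
$$\frac C{C^*}\le\frac{1+\ln(1+1/\kappa)}{(1-\delta)^2}.$$
*Consequently, $|\mathrm{PoA}^{\rm seg}_K-\ln K|=O(\ln\ln K)$.*

The proof is in Appendix H.

## VII. Conclusion

Incentive guarantees for parallel networks do not carry over to linear path graphs when users learn from their own trips. In light traffic, the best PoA rises from 1 for one subnetwork to a limit of exactly $e$. It is asymptotic to $\ln K$ if every recommendation must be justified within its own subnetwork.

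The lower bounds allow several users, several stochastic paths and carry-over congestion, but the upper bounds are proved only for light traffic. The lower bounds are also asymptotic, and need very large $K$ before they exceed 5/4. It remains open to find the PoA of short trips, and to decide whether $e$ is still attainable with several stochastic paths per subnetwork.

## Appendix

### A. Proof of Proposition 1

Under any policy, let $\tau\le\infty$ be the first slot in which stochastic path $j$ is used. Nothing observed before that use depends on $\theta_j$, so $\tau$ is independent of $\theta_j$. Given $\tau$, the expected cost in subnetwork $j$ is at least $b_j$ before slot $\tau$, equals $u_j+v_j+X_j$ in that slot, and is at least $u_j$ afterward. Hence
$$\mathbb Ec_j\ge\mathbb E\big[(1-\rho^\tau)b_j+\rho^\tau\big(u_j+\varepsilon(v_j+X_j)\big)\big]\ge C_j^*.$$
Equality is attained either by always giving the default recommendation, or by giving a blind one in slot 0 and informed ones afterward. These choices can be made separately for each $j$.

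Now let $K=1$. With two paths, disobeying one of the two possible recommendations amounts to always taking the same path. This costs at least $b_1\ge C_1^*$, so both recommendations are obeyed. ∎

### B. Proof of Lemma 1

(a) Put $y_j=K-j+d$ and
$$D_j=d+\sum_{l>j}c_l,\qquad W_j=\prod_{l\le j}\Big(1+\frac{c_l}{y_l}\Big).$$
After seeing $c_1,\dots,c_j$, a user can finish on safe paths at a cost of at most $K-j$. Therefore IC implies $\mathbb E[D_j\mid c_1,\dots,c_j]\le y_j$. Since $W_{j-1}c_j$ is a nonnegative function of $c_1,\dots,c_j$,
$$
\begin{aligned}
\mathbb E[W_jD_j]&=\mathbb E[W_{j-1}D_j]+\mathbb E[W_{j-1}c_jD_j/y_j]\\
&\le\mathbb E[W_{j-1}(D_j+c_j)]=\mathbb E[W_{j-1}D_{j-1}].
\end{aligned}
$$
Iterating gives $d\,\mathbb EW_K\le\mathbb ED_0=C+d$. Finally,
$$Y=\prod_j\frac{y_j+c_j}{y_{j-1}}=\frac{d\,W_K}{K+d}.$$

(b) Comparison with the safe path gives $\mathbb E[c_j\mid c_1,\dots,c_{j-1}]\le1$. So each factor of $Y$ is positive and has conditional mean at most 1. ∎

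### C. Proof of Lemma 2

Consider the following policy in each subnetwork. In slot 0, one user tries the first stochastic path and the others take the safe path. The expected cost per user is at most $\varepsilon H/N+1\le r+4$. Afterward everyone takes that stochastic path if it is clear, and the safe path otherwise. The expected cost is then at most $\eta+\varepsilon\le2\varepsilon$. Hence $C^*\le K\varepsilon(r+6)$.

For (1), fix $t$ and $j$, and let $\lambda=\ln(1+a_jc_j)-\ln(1+a_j)$. There are three cases.

1. The subnetwork was probed before slot $t$. This has probability $f_j(t)$, and $\lambda\ge-a_j$.
2. It was not, and the user takes the safe path. Then $\lambda\ge-a_j\eta$.
3. It was not, and the user takes a stochastic path. This has probability at least $(f_j(t+1)-f_j(t))/N$, since he is a random member of his group.

The event in case 3, together with the path chosen, is independent of the states in subnetwork $j$. Use $\ln(1+y)\ge y/(1+y)$ and $a_jH\le1/r$. The conditional mean of $\lambda$ in that case is at least
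$$\varepsilon\ln(1+a_jH)-a_j\ \ge\ a_j\Big(\frac{\varepsilon H}{1+1/r}-1\Big)=a_jNr.$$
Summing over the cases and over $j$, and using $\eta\sum_ja_j\le\varepsilon$, gives
$$\mathbb E[\ln Y\mid t]\ge r(\sigma_{t+1}-\sigma_t)-\sigma_t-\varepsilon.$$
Jensen's inequality yields (1). ∎

### D. Proof of Theorem 1

Take $d=rH$ and $a_j=1/(K-j+d)\le1/(rH)$. Since $K=Nr^8$, we have $d\le3Nr^5=3K\varepsilon$.

Put $\zeta_t=\sigma_t-t\ln\rho$. This sequence increases from $0$ to $\infty$. By Lemmas 1(a) and 2, and then by $e^y\ge ey$,
$$
\begin{aligned}
C+d&\ge K\varepsilon e^{-\varepsilon}\rho^r\sum_{t\ge0}e^{-\zeta_t}e^{r(\zeta_{t+1}-\zeta_t)}\\
&\ge K\varepsilon e^{-\varepsilon}\rho^r\,er\sum_{t\ge0}e^{-\zeta_t}(\zeta_{t+1}-\zeta_t)\\
&\ge K\varepsilon e^{-\varepsilon}\rho^r\,er\int_0^\infty e^{-\zeta}\,d\zeta .
\end{aligned}
$$
Now $e^{-\varepsilon}\rho^r\ge1-(r+1)\varepsilon$, and $er(r+1)\varepsilon<3$ for $r\ge2$. Thus $C\ge K\varepsilon(er-6)$. With the bound on $C^*$ from Lemma 2,
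$$\frac C{C^*}\ge\frac{er-6}{r+6}\ge e-\frac{23}{r}.\qquad∎$$

### E. Proof of Lemma 3

*1) Properties of active subnetworks.* If $j$ is active, then $C_j^*<b_j$. Since $u_j\ge(1-p_j)b_j$,
$$C_j^*=\rho u_j+\varepsilon(b_j+X_j)\ge(1-\rho p_j)b_j+\varepsilon X_j .$$
Together with $b_j>eC_j^*$, this shows that $p_j>0$, $e\varepsilon<1$ and $\rho p_jC_j^*\ge\varepsilon X_j$. The last inequality says that
$$C_j^*\ge(\varepsilon/\rho)\,x_jG_j. \tag{2}$$
Also $g_j\le v_j$, because $C_j^*\ge u_j$.

*2) Saving in one subnetwork.* The sum of $z_j$ over a block is at most 1, so $\varepsilon\le w_j\le e\varepsilon<1$. Given $t\ge m$, the event $t=m$ has probability $\varepsilon$. Therefore $\Pr(U_m\le w\mid t\ge m)=w$ for $w\in[\varepsilon,1]$.

Given $t\ge m$, the expected saving at $j\in B_m$ is thus
$$
\begin{aligned}
v_j-w_j(v_j+X_j)&\ge b_j-e^{A_j}C_j^*=g_j+(e-e^{A_j})C_j^*\\
&\ge g_j+\frac\varepsilon\rho\,G_j\,(e-e^{A_j})(e^{z_j}-1).
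\end{aligned}\tag{3}
$$
The last step uses (2) and $x_j\ge e^{z_j}-1$. Direct integration gives
$$(e-e^{A_j})(e^{z_j}-1)=I_j+\psi(z_j),$$
where
$$I_j=\int_{A_j}^{A_j+z_j}(e-e^y)\,dy\ge0,\qquad\psi(z)=e(e^z-1-z)\ge0.$$

*3) Consecutive blocks.* Let $Z=\sum_{j\in B_m}z_j$, and suppose that the next block starts at $k$. The partition rule gives $z_k\ge1-Z\ge0$. Since $e-e^y\le e(1-y)$,
$$\int_Z^1(e-e^y)\,dy\le\frac e2(1-Z)^2\le\psi(z_k).$$
The integration intervals of the $I_j$ tile $[0,Z]$. Hence
$$\sum_{j\in B_m}I_j+\psi(z_k)\ge\int_0^1(e-e^y)\,dy=1. \tag{4}$$

*4) Induction.* We prove the stronger bound
$$S_m\ge G_i+(\varepsilon/\rho)G_i\psi(z_i)$$
by backward induction on $m$. For the last block it follows by summing (3).

For any other block, $S_m$ is the expected saving in $B_m$ plus $\rho S_{m+1}$. Apply (3), the induction hypothesis, and $G_j/\rho\ge G_k$ for $j\in B_m$. This gives
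$$S_m\ge(G_i-G_k)+\frac\varepsilon\rho G_i\psi(z_i)+\varepsilon G_k\sum_{j\in B_m}I_j+\rho G_k+\varepsilon G_k\psi(z_k).$$
By (4), the total coefficient of $G_k$ is at least $-1+\rho+\varepsilon=0$. ∎

### F. Proof of Theorem 2

*1) Social cost.* By Lemma 3, the total expected saving is at least the sum of $g_j=b_j-eC_j^*$ over active subnetworks. Inactive subnetworks have $b_j\le eC_j^*$. Hence $C\le eC^*$.

*2) Reduction of incentive compatibility.* After each subnetwork, tell the user which kind of recommendation he has just received. This only enlarges his set of strategies.

Given $t\ge m$, the last recommendation in $B_m$ is blind exactly when $t=m$. So on entering any block $B_m$, the user knows whether $t\ge m$. Given $t\ge m$, his earlier observations are independent of $t$, the remaining draws $U_m,U_{m+1},\dots$, and the remaining path costs.

After a deviation he receives no advice, and all that he knows is independent of the path costs in later subnetworks. His expected saving there is at most zero. It therefore suffices to prove the following at every node, given his observations and the current recommendation:
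$$\mathbb E[\text{cost of other path}-\text{cost of recommended path}]+\mathbb E[\text{later saving from obeying}]\ge0. \tag{5}$$

*3) Later savings are nonnegative.* Fix $j\in B_m$ and condition on $t\ge m$. If $U_m>w_j$, then $t>m$ and the rest of the block is informed. The expected saving after $j$ is then
$$R_j=\sum_{l\in B_m,\ l>j}v_l+S_{m+1}\ \ge\ G_{j+1},$$
by Lemma 3 and $v_l\ge g_l$. Here $S$ and $G$ are zero past the last block. It follows that
$$x_j(v_j+p_jR_j)\ge x_jp_jG_j=X_j. \tag{6}$$

For the other case, define
$$\Gamma_j=\mathbb E\big[(\text{saving after }j)\,\mathbf 1\{U_m\le w_j\}\mid t\ge m\big].$$
If $j$ is last in its block, then $\Gamma_j=0$. If $j$ is not first, then $z_j<1$, so $w_{j-1}-w_j=w_jx_j$. Thus, by (6),
$$\Gamma_{j-1}=\Gamma_j-w_jX_j+w_jx_j(v_j+R_j)\ge\Gamma_j.$$
So every $\Gamma_j$ is nonnegative. In both cases, the later saving is independent of $\theta_j$.

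*4) Verification of (5).* By step 3, the second term of (5) is always nonnegative. If the user knows that the recommendation is default or informed, the first term is nonnegative too. Two cases remain, both with $t\ge m$.

First, let $j$ be the first subnetwork of $B_m$. By (3), obeying there has expected cost below $b_j$. The argument at the end of Appendix A shows that the first term of (5) is nonnegative for both recommendations.

Second, let $j$ be a later subnetwork, with all recommendations in the block blind so far. The user then knows that $U_m\le w_{j-1}$. A recommendation of the safe path must be informed, so it is obeyed. For a recommendation of the stochastic path, the left side of (5) is a positive multiple of
$$w_j(s_j-\mathbb E\theta_j)+\Gamma_j+w_jx_j\,(s_j-u_j+p_jR_j).$$
Since $s_j\ge b_j$, this is at least
$$\Gamma_j+w_j\big[x_j(v_j+p_jR_j)-X_j\big],$$
which is nonnegative by (6).

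The mechanism is therefore IC. The lower bound on $\mathrm{PoA}_K$ is Theorem 1 with $N=M=1$, $\beta=0$ and $V\equiv0$. ∎

### G. Proof of Theorem 3

Let $r=\ln K$ and $a_j=1/(rH)$. Lemma 1(b) gives $\varepsilon\rho^t\,\mathbb E[Y\mid t]\le1$ for every $t$. Put $L=3\ln r+2$. By (1) and $\ln(1/\rho)\le2\varepsilon$, every $t\le r^2$ satisfies
$$r(\sigma_{t+1}-\sigma_t)\le\sigma_t+\varepsilon+\ln(1/\varepsilon)+t\ln(1/\rho)\le\sigma_t+L.$$
Since $\sigma_0=0$, induction gives $\sigma_t+L\le Le^{t/r}$. Hence, in this range,
$$\sum_jf_j(t)\le rHL\,e^{t/r}.$$

Let $t_0=r\ln\big(K/(r^2HL)\big)$, which lies in $[0,r^2]$ for large $K$. In every slot $t\le t_0$, the expected number of subnetworks not yet probed is at least $K(1-1/r)$.

Either choice in such a subnetwork has expected cost at least $1-\eta\ge1-1/r$, because $\varepsilon H\ge1$. Also $\rho^t\ge1-1/r$ in these slots. Therefore $C\ge K\varepsilon\,t_0(1-1/r)^3$, and Lemma 2 gives
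$$\frac C{C^*}\ge\frac{t_0(1-1/r)^3}{r+6}=\ln K-O(\ln\ln K).\qquad∎$$

### H. Proof of Theorem 4

*1) Preliminaries.* Given slot $t$, the clock is binomial with parameters $t$ and $1-\delta$. Summing its generating function against $\varepsilon\rho^t$ shows that
$$\Pr(\text{clock}=\nu)=\mu_\nu:=(1-\gamma)\gamma^\nu,\qquad1-\gamma\le\frac{\varepsilon}{1-\delta}.$$
The clock is independent of the user's own decoy status and of $J$.

Put $\Lambda=1+\ln(1+1/\kappa)$. For $v_j>0$, the definition of $F_j$ and the inequality $\ln(1+y)\ge y/(1+y)$ give
$$X_j\big(F_j(\nu+1)-F_j(\nu)\big)\le v_j\big(F_j(\nu)+\kappa\big),\qquad v_j\Delta_j\le\Lambda(v_j+X_j). \tag{7}$$
So at a scheduled $j$, script $\nu$ has expected saving at least $-\kappa v_j$. For $\nu\ge\Delta_j$ its expected saving is exactly $v_j$.

Script $\nu$ is used at $j$ for regular users with clock $\nu$, and for decoys with a scheduled $J>j$ and clock $\nu+\Delta_J$. Their total probability is at most $(1-\delta)\mu_\nu+\delta\mu_\nu=\mu_\nu$. All of them also received script $\nu$ before $j$.

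*2) Incentive compatibility.* Given the clock, the decoy status and $J$, the history $h$ observed before subnetwork $j$ is independent of $(\theta_j,\tau_j)$. If $j$ is unscheduled or $X_j=0$, every kind of recommendation used there is optimal even for a user who knows its kind.

Let $j$ be scheduled with $X_j>0$, so that $b_j=s_j$. Let $Q_\nu(h)$ be the probability of $h$ under script $\nu$, and define
$$\Phi(h)=\mathbb E\big[(s_j-\theta_j)\,\mathbf 1\{\text{history is }h,\ \text{stochastic path recommended}\}\big].$$
The contributions to $\Phi(h)$ are as follows.

- Users on script $\nu$ at $j$ contribute at least $-\kappa v_j\mu_\nu Q_\nu(h)$.
- Decoys with $J=j$ and clock $\nu+\Delta_j$ also have history distribution $Q_\nu$, and their recommendation at $j$ is informed. Their probability is $(\delta/K)\gamma^{\Delta_j}\mu_\nu\ge\kappa\mu_\nu$. They contribute at least $\kappa v_j\mu_\nu Q_\nu(h)$.
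- All other users receive default or informed recommendations, and contribute a nonnegative amount.

Thus $\Phi(h)\ge0$, and a recommendation of the stochastic path is optimal in subnetwork $j$. For a recommendation of the safe path, the corresponding advantage is $X_j\Pr(h)+\Phi(h)\ge0$. This proves segment-wise IC.

At any node, the user's observations are independent of the path costs in later subnetworks. Segment-wise IC therefore makes his expected later saving from obeying nonnegative. After a deviation it is at most zero. So (5) holds and the mechanism is IC.

*3) Social cost.* Let $j$ be scheduled. For $\nu<\Delta_j$, script $\nu$ has expected cost at most $u_j+(1+\kappa)v_j$. A decoy who is not on a script at $j$ has expected cost at most $u_j+v_j$ if his clock is below $\Delta_j$. In all other cases the expected cost is $u_j$. Since $\mu_\nu\le1-\gamma$ and $\kappa\le\delta^2$,
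$$\mathbb Ec_j-u_j\le(1+\kappa+\delta)(1-\gamma)\Delta_jv_j\le\frac{(1-\gamma)\Delta_jv_j}{1-\delta}.$$

The final bound also holds if $j$ is unscheduled and $v_j>0$. In that case $\mathbb Ec_j-u_j=v_j$, and $(1-\gamma)\Delta_j\ge1-\gamma^{\Delta_j}>1-\delta$. If $v_j=0$, then $\mathbb Ec_j=u_j$. By (7), every $j$ therefore satisfies
$$\mathbb Ec_j\le u_j+\frac{\Lambda}{(1-\delta)^2}\,\varepsilon(v_j+X_j).$$

Segment-wise IC also gives $\mathbb Ec_j\le b_j$. By Proposition 1, $\mathbb Ec_j\le\Lambda C_j^*/(1-\delta)^2$. This factor is $\ln K+O(\ln\ln K)$, and Theorem 3 supplies the matching lower bound. ∎
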